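\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kernel}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\rat}{rat}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
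\title{Samplets: Optimal kernel matrix compression for arbitrary point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we determine how many entries of a kernel matrix have to be
kept in samplet coordinates if nothing is assumed about the distribution of the
\(N\) data points. For asymptotically smooth kernels and a fixed number of
vanishing moments, \(\Ocal(N\log(1/\delta))\) entries yield the error
\(\delta N\). This holds for all \(\delta\ge N^{-1}\) in the spectral norm and
for all \(\delta\ge N^{-1/2}\) in the Frobenius norm. Previous estimates require
quasi-uniform points and spend \(\Ocal(N\log N)\) entries on an error of order
\(N\). We prove that no orthonormal basis which is chosen independently of the
kernel does better, up to a constant factor. For positive definite kernels, the
number of entries is even bounded independently of \(N\), and for Mat\'ern
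kernels we obtain the optimal rate.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Since the work of Beylkin, Coifman and Rokhlin \cite{BCR}, it is known that
nonlocal operators become almost sparse in a basis with vanishing moments.
Discrete bases of this kind on the line were given in \cite{ABCR}, and Tausch
and White \cite{TW} constructed them on general surface meshes. For Galerkin
discretizations on uniformly refined meshes, a linear number of matrix entries
suffices, see \cite{DHS} and, for covariance operators, \cite{HHKS}.

Harbrecht and Multerer \cite{HM} carried these ideas over to scattered data.
Their \emph{samplets} form an orthonormal basis of signed measures with \(q+1\)
vanishing moments, organized along a cluster tree for the \(N\) data points.
They discard the entries of the transformed kernel matrix \({\bs K}^\Sigma\)
whose clusters satisfy
\begin{equation}\label{eq:classical}
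\dist(\nu,\nu')\ge\eta\max\{\diam(\nu),\diam(\nu')\}.
\end{equation}
By their main result, \cite[Theorem 6.3 and Corollary 6.4]{HM}, this causes an
error of \(\Ocal(\eta^{-2(q+1)}N\sqrt{\log N})\) in the Frobenius norm and
leaves \(\Ocal(N\log N)\) entries if the points are uniformly distributed. For
quasi-uniform points, the factor \(\sqrt{\log N}\) was later removed. This is
the form in which the theorem is currently used, compare
\cite{AKMW25,AKMW26,HaRi,HM25,HMSS}. Thus, the sparsity bound rests on
quasi-uniformity, and the error bound is of order \(N\) unless \(q\) or
\(\eta\) grows with \(N\). Recently, Harbrecht and Rosi \cite{HR} achieved
\(\Ocal(N)\) entries at discretization error accuracy by means of interpolets.
Their method needs a regular grid on an interval, or a smooth perturbation of
it, and reaches higher dimensions by sparse grids.

In this article, we treat arbitrary point sets in \(\R^d\). We leave the
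construction of samplets unchanged, but choose a particular balanced cluster
tree and replace the rule \eqref{eq:classical}. Our main result,
Theorem~\ref{thm:main}, states that
\[
\Ocal\big(N\log(1/\delta)\big)\ \text{entries suffice for the error}\ \delta N.
\]
For \(q\ge2d\), this holds down to \(\delta=N^{-1/2}\) in the Frobenius norm and
down to \(\delta=N^{-1}\) in the spectral norm. For every \(q\ge0\), it holds
down to a fixed negative power of \(N\). Hence, the accuracy of the earlier
estimates is reached with \(\Ocal(N)\) entries, while their budget of
\(\Ocal(N\log N)\) entries reduces the spectral error from \(\Ocal(N)\) to
\(o(1)\). Theorem~\ref{thm:lower} provides a matching lower bound. It applies
to every orthonormal basis which does not depend on the kernel, and to every
sparse approximation in such a basis.

Positive definite kernels admit a stronger compression. Here, we show that
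\(\Ocal(\delta^{-2}\log^{3/2}(1/\delta))\) entries suffice for the Frobenius
error \(\delta N\), which is optimal up to the logarithm. For the Mat\'ern
kernel of smoothness \(s/2\) and arbitrary points in the unit cube, the \(n\)
largest entries yield the error \(\Ocal(Nn^{-1/2-s/d})\). In the worst case,
not even a matrix of rank \(n\) is more accurate.

Several of our tools are borrowed. The packing property of our tree is the one
known from balanced box decompositions, see \cite{AMNSW}, and the idea of
replacing those by repeated halving of the Morton order is found in the work of
Chan \cite{Chan} on nearest neighbor search. Admissibility in terms of the
smaller diameter is common for \(\mathcal H\)-matrices, compare \cite{Hac},
while level dependent cut-off parameters and the Schur test are standard in
wavelet compression, compare \cite{DHS}. We also mention that the fast
multipole method copes with arbitrary point sets, see \cite{CK}, but does not
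provide a sparse matrix in an orthonormal basis. The sparse Cholesky factors of
\cite{SSO} are analyzed for Green's functions and homogeneously distributed
points.

We stress that our results concern the number of entries and the error. We do
not analyze the cost of assembling the compressed matrix and report no
numerical experiments. As in \cite{HM}, the constants grow rapidly with \(d\).

The article proceeds as follows. Section~\ref{sec:samplets} recalls samplets,
and Section~\ref{sec:tree} provides the cluster tree. The main result is proved
in Section~\ref{sec:compression} and its optimality in Section~\ref{sec:lower}.
Positive definite kernels are the subject of Section~\ref{sec:pd}, and
Section~\ref{sec:conclusion} concludes. Throughout, \(\log\) is the binary
logarithm. Unless stated otherwise, the constants hidden in \(\lesssim\) and
\(\Ocal\) depend only on \(d\) and \(q\).

\section{Samplets}\label{sec:samplets}
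Let \(\Omega\subset\R^d\) be open and convex, and let \(X\subset\Omega\)
consist of \(N\ge2\) points. We identify a signed measure on \(X\) with its
vector of weights \(u\in\R^X\) and write
\((f,u):=\sum_{{\bs x}\in X}f({\bs x})u({\bs x})\). The polynomials of total
degree at most \(q\) form the space \(\Pcal_q\) of dimension \(m_q\). We say
that \(u\) has \emph{vanishing moments} if \((f,u)=0\) for all
\(f\in\Pcal_q\), and we abbreviate
\[
p:=q+1.
\]

A \emph{cluster tree} \(\Tcal\) is a binary tree of subsets of \(X\) with root
\(X\), in which every cluster that is not a leaf is the disjoint union of its
two sons. We write \(j_\nu\) for the level of \(\nu\), \(\Tcal_j\) for the set
of clusters on level \(j\), and \(h_\nu:=\diam(\nu)\). For any such tree, the
construction in \cite[Section 3]{HM} yields at most \(m_q\) \emph{scaling
functions} at the root and a set of \emph{samplets} for each cluster. We only
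use the following properties.
\begin{enumerate}
\item[(S1)] The samplets and the scaling functions of the root form an
orthonormal basis of \(\R^X\).
\item[(S2)] The samplets of \(\nu\) are supported in \(\nu\) and have vanishing
moments.
\item[(S3)] A leaf \(\nu\) has fewer than \(|\nu|\) samplets. Any other cluster
has at most \(m_q\) samplets.
\end{enumerate}
Clusters with a single point have no samplets and will be ignored.

Let \(R_\nu f\) be the difference between \(f\) and its Taylor polynomial of
degree \(q\) at some fixed point of \(\nu\). Then,
\begin{equation}\label{eq:taylor}
\max_{{\bs x}\in\nu}|R_\nu f({\bs x})|\lesssim
h_\nu^p\max_{|\bs\alpha|=p}\ \max_{\conv\nu}|\partial^{\bs\alpha}f|,
\end{equation}
and \((f,u)=(R_\nu f,u)\) whenever \(u\) is supported in \(\nu\) and has
vanishing moments.

\section{Construction of the cluster tree}\label{sec:tree}
\subsection{Morton tree}
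We fix a half-open cube \(Q_0\supset X\). Repeated bisection of all edges
produces the \emph{dyadic cubes}, and we fix an order of the \(2^d\) subcubes
of each of them. Two distinct points lie in different subcubes of the smallest
dyadic cube which contains both. Comparing these subcubes defines the
\emph{Morton order} on \(X\). For every dyadic cube \(Q\), the set \(X\cap Q\)
is an interval in this order.

\begin{definition}
The \emph{Morton tree} has the depth \(J:=\lfloor\log N\rfloor-1\). It is
obtained by splitting each cluster \(\nu\) with \(j_\nu<J\) into its first
\(\lfloor|\nu|/2\rfloor\) points and the remaining ones.
\end{definition}

With \(M_j:=2^{-j}N\), each of the \(2^j\) clusters on level \(j\) has
\(\lfloor M_j\rfloor\) or \(\lceil M_j\rceil\le2M_j\) points. The leaves have
between two and four points, so every cluster has \(\Ocal(1)\) samplets. In
particular, the tree is balanced in the sense of \cite{HM}, and the samplet
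basis and the samplet transform have linear cost once the points are sorted.
From now on, \(\Tcal\) is the Morton tree unless stated otherwise.

\subsection{Properties of the tree}
The bounding boxes of disjoint clusters may overlap. Nevertheless, large
clusters cannot accumulate anywhere.

\begin{lemma}\label{lem:packing}
Let \(h,r>0\). On each level, a closed ball of radius \(r\) meets
\(\Ocal((1+r/h)^d)\) clusters \(\nu\) with \(h_\nu\ge h\).
\end{lemma}

\begin{proof}
We may assume \(h\le\diam(Q_0)\). The ball meets \(\Ocal((1+r/h)^d)\) dyadic
cubes \(Q\) with \(h/2\le\diam(Q)<h\). If \(\nu\) meets such a cube and
\(h_\nu\ge h\), then \(\nu\not\subset Q\). Since \(\nu\) and \(X\cap Q\) are
intervals, \(\nu\) contains the first or the last point of \(X\cap Q\). Hence,
each cube accounts for at most two clusters of the level.
\end{proof}

We describe the relative position of two clusters by
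\[
\sep(\nu,\nu'):=\frac{\dist(\nu,\nu')}{\min\{h_\nu,h_{\nu'}\}},\qquad
\rat(\nu,\nu'):=\frac{\max\{h_\nu,h_{\nu'}\}}{\min\{h_\nu,h_{\nu'}\}}.
\]
Note that \(\sep\) does not increase if clusters are replaced by their
ancestors. The point of the next lemma is that the factor \(\eta^d\) only
multiplies the number of clusters on the coarser level.

\begin{lemma}\label{lem:count}
Let \(\eta\ge2\).
\begin{enumerate}
\item[(i)] For a given cluster \(\nu\), each level contains \(\Ocal(\eta^d)\)
clusters \(\nu'\) with \(h_{\nu'}\ge h_\nu\) and \(\sep(\nu,\nu')<\eta\). Only
\(\Ocal(1)\) of them satisfy \(h_{\nu'}\ge\eta h_\nu\).
\item[(ii)] For \(j\le j'\), there are \(\Ocal(2^{j'}+2^j\eta^d\log\eta)\)
pairs \((\nu,\nu')\in\Tcal_j\times\Tcal_{j'}\) with \(\sep(\nu,\nu')<\eta\).
\end{enumerate}
\end{lemma}

\begin{proof}
The clusters in (i) meet the ball of radius \(2\eta h_\nu\) around a fixed
point of \(\nu\). The claims follow from Lemma~\ref{lem:packing} with
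\(h=h_\nu\) and \(h=\eta h_\nu\), respectively.

By (i), there are \(\Ocal(2^j\eta^d)\) pairs in (ii) with \(h_{\nu'}\ge h_\nu\)
and \(\Ocal(2^{j'})\) pairs with \(h_\nu\ge\eta h_{\nu'}\). For the remaining
pairs, we fix \(\nu\) and cover the range \((h_\nu/\eta,h_\nu)\) of
\(h_{\nu'}\) by \(\lceil\log\eta\rceil\) intervals \([h,2h)\). If
\(h_{\nu'}\in[h,2h)\), the distance of \(\nu'\) from a fixed point of \(\nu\)
is at most \(h_\nu+\eta h_{\nu'}\le4\eta h\). Lemma~\ref{lem:packing} thus
leaves \(\Ocal(\eta^d)\) clusters \(\nu'\) per interval.
\end{proof}

\section{Compression of kernel matrices}\label{sec:compression}
\subsection{Kernel matrices}
We use the finite order version of asymptotic smoothness from \cite{HMSS},
which is weaker than the analytic estimate assumed in \cite{HM}.

\begin{definition}\label{def:smooth}
A symmetric kernel \(\kernel\colon\Omega\times\Omega\to\R\) is
\emph{asymptotically smooth} with constant \(c_\kernel\) if
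\(|\kernel|\le c_\kernel\) and if, for \({\bs x}\ne{\bs y}\), it has continuous
derivatives with
\[
|\partial_{\bs x}^{\bs\alpha}\partial_{\bs y}^{\bs\beta}\kernel({\bs x},{\bs y})|
\le c_\kernel\|{\bs x}-{\bs y}\|_2^{-|\bs\alpha|-|\bs\beta|},
\qquad|\bs\alpha|,|\bs\beta|\le p.
\]
\end{definition}

In this section, \(\kernel\) is such a kernel. We set
\({\bs K}:=[\kernel({\bs x},{\bs y})]_{{\bs x},{\bs y}\in X}\) and denote its
representation in the samplet basis by
\({\bs K}^\Sigma:=[\sigma^\intercal{\bs K}\sigma']_{\sigma,\sigma'}\). Clearly,
\(\|{\bs K}^\Sigma\|_F\le c_\kernel N\). The block which belongs to the
samplets of \(\nu\) and \(\nu'\) is \({\bs K}^\Sigma_{\nu,\nu'}\).

A \emph{pattern} is a symmetric set \(\Ncal\subset\Tcal\times\Tcal\). The
compressed matrix \({\bs K}^\Sigma_\Ncal\) retains the blocks with
\((\nu,\nu')\in\Ncal\) as well as the rows and columns of the scaling
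functions, and is zero elsewhere. Its number of nonzero entries satisfies
\(\nnz({\bs K}^\Sigma_\Ncal)\lesssim N+|\Ncal|\).

\subsection{Decay estimates}
If \(\dist({\bs y},\nu)\ge2h_\nu\), then
\(\dist({\bs y},\conv\nu)\ge\dist({\bs y},\nu)/2\), and \eqref{eq:taylor} gives
\begin{equation}\label{eq:decay}
\max_{{\bs x}\in\nu}\big|\big(R_\nu\kernel(\cdot,{\bs y})\big)({\bs x})\big|
\lesssim c_\kernel\bigg(\frac{h_\nu}{\dist({\bs y},\nu)}\bigg)^p.
\end{equation}
Rather than estimating single entries, we apply Bessel's inequality to entire
subtrees. This avoids a summation over the levels.

\begin{lemma}\label{lem:far}
For \(\eta\ge2\), it holds
\[
\sum_{\sep(\nu,\nu')\ge\eta}\|{\bs K}^\Sigma_{\nu,\nu'}\|_F^2
\lesssim c_\kernel^2\eta^{-2p}N^2.
\]
\end{lemma}

\begin{proof}
By symmetry, it suffices to consider the pairs with \(h_\nu\le h_{\nu'}\). For
these, \(\nu'\) is contained in
\(F_\nu:=\{{\bs y}\in X:\dist({\bs y},\nu)\ge\eta h_\nu\}\). Bessel's
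inequality in the second variable bounds their contribution by
\[
\sum_{{\bs y}\in X}\ \sum_{\nu:\,{\bs y}\in F_\nu}\
\sum_{\sigma\text{ samplet of }\nu}\big(\kernel(\cdot,{\bs y}),\sigma\big)^2.
\]
We fix \({\bs y}\). The maximal clusters \(\mu\) with \({\bs y}\in F_\mu\) are
disjoint, and every \(\nu\) in the sum lies in one of them. For the samplets of
all \(\nu\subset\mu\), we may replace \(\kernel(\cdot,{\bs y})\) by
\(R_\mu\kernel(\cdot,{\bs y})\). By Bessel's inequality and \eqref{eq:decay},
they contribute \(\Ocal(c_\kernel^2\eta^{-2p}|\mu|)\). Summing over \(\mu\) and
\({\bs y}\) completes the proof.
\end{proof}

The same idea removes the logarithm from the estimate of \cite{HM} without any
assumption on the points or the tree.

\begin{proposition}\label{prop:classical}
For every cluster tree and every \(\eta>0\), discarding the blocks which
satisfy \eqref{eq:classical} causes an error of \(\Ocal(c_\kernel\eta^{-2p}N)\)
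in the Frobenius norm.
\end{proposition}

\begin{proof}
The claim is trivial for \(\eta<16\). Let \(\eta\ge16\) and consider, for
\(k\in\mathbb Z\), the discarded pairs with \(2^k\le\dist(\nu,\nu')<2^{k+1}\).
Let \(\mu\supset\nu\) and \(\mu'\supset\nu'\) be maximal among the clusters of
diameter at most \(2^{k+1}/\eta\). On \(\conv\mu\times\conv\mu'\), we have
\(2^{k-1}\le\|{\bs x}-{\bs y}\|_2<2^{k+2}\). Applying \eqref{eq:taylor} in both
variables shows \(|(R_\mu\otimes R_{\mu'})\kernel|\lesssim c_\kernel\eta^{-2p}\)
on \(\mu\times\mu'\). By Bessel's inequality, all pairs below \((\mu,\mu')\)
contribute \(\Ocal(c_\kernel^2\eta^{-4p}|\mu||\mu'|)\) to the squared error.
The sets \(\mu\times\mu'\) are disjoint for fixed \(k\), and a pair of points
occurs for at most three values of \(k\).
\end{proof}

\begin{remark}
No sparsity bound for arbitrary points can be based on \eqref{eq:classical}
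with \(\eta>1\). Indeed, let \({\bs x}_i=(1-1/\eta)^i{\bs e}_1\). If
\({\bs x}\) is the point of largest norm in \(\nu\cup\nu'\), then the cluster
containing it has diameter at least \(\|{\bs x}\|_2/\eta\), whereas
\(\dist(\nu,\nu')<\|{\bs x}\|_2\). Thus, whatever the tree, not a single entry
is discarded.
\end{remark}

The spectral norm poses an additional difficulty. Small clusters of many
different sizes may converge to one point of a large cluster, and their
contributions add up in the same columns. The following estimate therefore
involves the ratio of the diameters.

\begin{lemma}\label{lem:schur}
Let \(p>d\) and \(\eta,H\ge2\). Let
\(\mathcal D\subset\Tcal_j\times\Tcal_{j'}\) consist of pairs with
\(\sep(\nu,\nu')\ge\eta\) and \(\rat(\nu,\nu')<H\). Suppose that the
restrictions \(u_\nu\), \(\nu\in\Tcal_j\), and \(v_{\nu'}\),
\(\nu'\in\Tcal_{j'}\), of \(u,v\in\R^X\) have vanishing moments. Then,
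\[
\sum_{(\nu,\nu')\in\mathcal D}|u_\nu^\intercal{\bs K}v_{\nu'}|
\lesssim c_\kernel\eta^{d-p}\sqrt{M_jM_{j'}\log H}\,\|u\|_2\|v\|_2.
\]
\end{lemma}

\begin{proof}
By symmetry, we may assume \(h_\nu\le h_{\nu'}\) on \(\mathcal D\). Set
\(W({\bs x},{\bs y}):=(h_\nu/\dist({\bs y},\nu))^p\) if
\(({\bs x},{\bs y})\in\nu\times\nu'\) for some \((\nu,\nu')\in\mathcal D\), and
\(W({\bs x},{\bs y}):=0\) otherwise. By \eqref{eq:decay}, the sum is at most a
multiple of
\(c_\kernel\sum_{{\bs x},{\bs y}}|u({\bs x})|W({\bs x},{\bs y})|v({\bs y})|\).

Let \({\bs x}\in\nu\). For \(i\ge0\), Lemma~\ref{lem:count}\,(i) admits
\(\Ocal((2^i\eta)^d)\) partners \(\nu'\) with
\(2^i\eta\le\sep(\nu,\nu')<2^{i+1}\eta\). Hence,
\[
\sum_{\bs y}W({\bs x},{\bs y})\lesssim M_{j'}\sum_{i\ge0}(2^i\eta)^{d-p}
\lesssim M_{j'}\eta^{d-p}.
\]
Next, let \({\bs y}\in\nu'\). The diameters of the partners \(\nu\) are covered
by \(\lceil\log H\rceil\) intervals \((h,2h]\). The partners with
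\(h_\nu\in(h,2h]\) and \(2^i\eta\le\dist({\bs y},\nu)/h_\nu<2^{i+1}\eta\) meet
the ball of radius \(2^{i+2}\eta h\) around \({\bs y}\). By
Lemma~\ref{lem:packing}, there are \(\Ocal((2^i\eta)^d)\) of them, so that
\[
\sum_{\bs x}W({\bs x},{\bs y})\lesssim M_j\eta^{d-p}\log H.
\]
The Schur test \(\|W\|_2^2\le\|W\|_1\|W\|_\infty\) yields the claim.
\end{proof}

\subsection{Matrix compression}
We use two patterns. The first one is meant for moderate accuracies. It
discards all interactions between two fine levels, including the diagonal ones.

\begin{proposition}\label{prop:moderate}
Let \(L\ge1\) be an integer and \(\eta\ge2\). The pattern
\[
\Ncal:=\{(\nu,\nu'):\min\{j_\nu,j_{\nu'}\}<L\ \text{and}\ \sep(\nu,\nu')<\eta\}
\]
satisfies \(|\Ncal|\lesssim LN+2^L\eta^d\log\eta\log N\) and
\[
\|{\bs K}^\Sigma-{\bs K}^\Sigma_\Ncal\|_F
\lesssim c_\kernel N\big(\eta^{-p}+\eta^{d/2}2^{-L/2}\big).
\]
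\end{proposition}

\begin{proof}
The first bound is Lemma~\ref{lem:count}\,(ii), summed over \(j<L\) and
\(j\le j'\le J\). The pairs with \(\sep(\nu,\nu')\ge\eta\) are covered by
Lemma~\ref{lem:far}. Any other discarded pair satisfies \(\nu\subset\mu\) and
\(\nu'\subset\mu'\) for some \(\mu,\mu'\in\Tcal_L\) with
\(\sep(\mu,\mu')<\eta\). By Lemma~\ref{lem:count}\,(i), there are
\(\Ocal(2^L\eta^d)\) such pairs \((\mu,\mu')\). By Bessel's inequality, each of
them contributes at most \(c_\kernel^2|\mu||\mu'|\le4c_\kernel^2M_L^2\) to the
squared error.
\end{proof}

The second pattern is meant for high accuracies. Its cut-off parameter grows
towards the coarse levels, and it retains those pairs of very different size
which Lemma~\ref{lem:schur} cannot handle. With a view to
Section~\ref{sec:pd}, we consider the principal submatrix \({\bs K}^L\) of
\({\bs K}^\Sigma\) which belongs to the scaling functions and the samplets on
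the levels \(j<L\). It has \(\Ocal(2^L)\) rows, and
\({\bs K}^{J+1}={\bs K}^\Sigma\). The matrix \({\bs K}^L_\Ncal\) is the
corresponding submatrix of \({\bs K}^\Sigma_\Ncal\).

\begin{proposition}\label{prop:high}
Let \(q\ge2d\), \(1\le L\le J+1\) and \(\eta\ge2\). Set
\(\eta_j:=2^{2(L-j)/p}\eta\) and \(H:=2^L\eta\). Let \(\Ncal\) consist of the
pairs with \(j_\nu,j_{\nu'}<L\) which satisfy
\begin{equation}\label{eq:rule}
\sep(\nu,\nu')<\eta_{\min\{j_\nu,j_{\nu'}\}}
\qquad\text{or}\qquad
\sep(\nu,\nu')<H\le\rat(\nu,\nu').
\end{equation}
Then,
\[
\nnz({\bs K}^L_\Ncal)\lesssim2^L(L+\eta^d\log\eta),\qquad
\|{\bs K}^L-{\bs K}^L_\Ncal\|_2\lesssim c_\kernel M_L\eta^{d-p}\sqrt{L+\log\eta}.
\]
In particular, there is a choice of \(\eta\), depending only on \(d\), \(q\)
and \(L\), such that
\begin{equation}\label{eq:high}
\nnz({\bs K}^L_\Ncal)\lesssim L2^L,\qquad
\|{\bs K}^L-{\bs K}^L_\Ncal\|_2\le\tfrac12c_\kernel M_LL^{-1/4}.
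\end{equation}
\end{proposition}

\begin{proof}
By assumption, \(a:=1-2d/p\) is positive. According to
Lemma~\ref{lem:count}\,(ii), the number of pairs which satisfy the first
condition in \eqref{eq:rule} is at most a multiple of
\[
\sum_{j\le j'<L}\big(2^{j'}+2^j\eta_j^d\log\eta_j\big)
\le L2^L+2^L\eta^d\sum_{i\ge1}i\,2^{-ai}(i+\log\eta)
\lesssim2^L(L+\eta^d\log\eta).
\]
By Lemma~\ref{lem:count}\,(i) with \(H\) in place of \(\eta\), the second
condition gives each cluster \(\Ocal(1)\) larger partners per level. This adds
\(\Ocal(L2^L)\) pairs. The scaling functions add \(\Ocal(2^L)\) entries.

We split the error into two matrices. The first one contains the discarded
blocks with \(\sep(\nu,\nu')\ge H\). By Lemma~\ref{lem:far}, its Frobenius norm
is at most a multiple of \(c_\kernel NH^{-p}\le c_\kernel M_L\eta^{-p}\). In
the second one, all pairs on the levels \(j\le j'\) satisfy
\(\sep(\nu,\nu')\ge\eta_j\) and \(\rat(\nu,\nu')<H\). We bound the spectral
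norm of each level block by Lemma~\ref{lem:schur}, where \(u\) and \(v\) are
linear combinations of the samplets on the levels \(j\) and \(j'\). Up to the
factor \(\Ocal(c_\kernel\sqrt{\log H})\), the sum of these norms is
\[
\sum_{j\le j'<L}\eta_j^{d-p}\sqrt{M_jM_{j'}}
\lesssim\sum_{j<L}\eta_j^{d-p}M_j
=M_L\eta^{d-p}\sum_{j<L}2^{-a(L-j)}\lesssim M_L\eta^{d-p}.
\]

Finally, let \(\eta^d=CL^{3/4}\) with \(C\ge2^d\). Since
\(\eta^{d-p}\le\eta^{-d}\) and \(L+\log\eta\le3L\log C\), the error is
\(\Ocal(c_\kernel M_LL^{-1/4}\sqrt{\log C}/C)\). For a sufficiently large
constant \(C\), this gives \eqref{eq:high}, because
\(\eta^d\log\eta\lesssim L\).
\end{proof}

Together, the two patterns yield our main result.

\begin{theorem}\label{thm:main}
Let \(X\) be an arbitrary set of \(N\ge2\) points, equipped with the samplets
on its Morton tree. Assume that
\[
q\ge0\ \text{ and }\ N^{-1/(4d+4)}\le\delta\le\tfrac12,
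\qquad\text{or that}\qquad
q\ge2d\ \text{ and }\ N^{-1}\le\delta\le\tfrac12.
\]
Then, there is a pattern \(\Ncal\), which does not depend on the kernel, such
that
\[
\nnz({\bs K}^\Sigma_\Ncal)\lesssim N\log(1/\delta)
\]
and, for every asymptotically smooth kernel,
\[
\|{\bs K}^\Sigma-{\bs K}^\Sigma_\Ncal\|_2\le c_\kernel\delta N,\qquad
\|{\bs K}^\Sigma-{\bs K}^\Sigma_\Ncal\|_F\le c_\kernel\max\{\delta N,\sqrt N\}.
\]
\end{theorem}

\begin{proof}
If \(\delta\ge N^{-1/(4d+4)}\), we use Proposition~\ref{prop:moderate} with
\(\eta=C/\delta\) and \(L=\lceil(d+2)\log\eta\rceil\). The Frobenius error is
\(\Ocal(c_\kernel N/\eta)\), hence at most \(c_\kernel\delta N\) for a
sufficiently large constant \(C\), and it dominates the spectral error. As
\(2^L\eta^d\le2\eta^{2d+2}\lesssim\sqrt N\), we have
\(|\Ncal|\lesssim N\log(1/\delta)\).

Otherwise, \(q\ge2d\) and \(\log N\lesssim\log(1/\delta)\). We use
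\eqref{eq:high} with \(L=J+1\). It gives \(\Ocal(N\log N)\) entries and, since
\(M_L<2\), a spectral error of at most \(c_\kernel\le c_\kernel\delta N\). The
Frobenius error is then at most \(c_\kernel\sqrt N\).
\end{proof}

The last case also shows that, for a fixed ridge parameter and large \(N\), the
compressed matrix has a Cholesky factorization.

\begin{corollary}
For \(q\ge2d\), there is a pattern with \(\Ocal(N\log N)\) entries such that
\[
\|{\bs K}^\Sigma-{\bs K}^\Sigma_\Ncal\|_2\le
\varepsilon:=c_\kernel\lfloor\log N\rfloor^{-1/4}.
\]
If \({\bs K}\) is positive semidefinite and \(\rho>0\), then
\[
(1-\varepsilon/\rho)({\bs K}^\Sigma+\rho{\bs I})\preceq
{\bs K}^\Sigma_\Ncal+\rho{\bs I}\preceq
(1+\varepsilon/\rho)({\bs K}^\Sigma+\rho{\bs I}).
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:high} with \(L=J+1\) and
\(\rho{\bs I}\preceq{\bs K}^\Sigma+\rho{\bs I}\).
\end{proof}

\section{Optimality of the compression}\label{sec:lower}
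\subsection{A family of kernels}
Let \({\bs T}\in\R^{N\times N}\) have ones strictly above the diagonal and
zeros elsewhere. For \({\bs g}\in\{-1,1\}^N\), we set
\({\bs D}_{\bs g}:=\operatorname{diag}({\bs g})\) and
\[
{\bs G}_{\bs g}:={\bs D}_{\bs g}{\bs T}+{\bs T}^\intercal{\bs D}_{\bs g}.
\]
This matrix has a zero diagonal and the entries \(g_{\min\{i,i'\}}\) for
\(i\ne i'\). On strongly graded points, it is almost a kernel matrix.

\begin{lemma}\label{lem:kernels}
For all \(d\) and \(N\), there are a set \(X\subset\R^d\) of \(N\) points and
smooth radial kernels \(\kernel_{\bs g}\) on \(\R^d\times\R^d\) whose kernel
matrices satisfy \(\|{\bs K}_{\bs g}-{\bs G}_{\bs g}\|_2\le1\) for all
\({\bs g}\in\{-1,1\}^N\), and such that, for all \(\bs\alpha\), \(\bs\beta\)
and \({\bs x}\ne{\bs y}\),
\begin{equation}\label{eq:analytic}
|\partial_{\bs x}^{\bs\alpha}\partial_{\bs y}^{\bs\beta}
\kernel_{\bs g}({\bs x},{\bs y})|\le2\,(|\bs\alpha|+|\bs\beta|)!\,
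\bigg(\frac{8\sqrt d}{\|{\bs x}-{\bs y}\|_2}\bigg)^{|\bs\alpha|+|\bs\beta|}.
\end{equation}
\end{lemma}

\begin{proof}
For \(R\ge2\), let \({\bs x}_i:=R^{-2i}{\bs e}_1\), \(t_k:=R^{4k-2}\) and
\[
\kernel_{\bs g}({\bs x},{\bs y}):=F(\|{\bs x}-{\bs y}\|_2^2),\qquad
F(w):=\sum_{k=1}^Ng_k\big(e^{-t_kw}-e^{-t_{k+1}w}\big).
\]
Let \(i<i'\). As \(R\to\infty\), the number
\(t_k\|{\bs x}_i-{\bs x}_{i'}\|_2^2\) tends to zero for \(k\le i\) and to
infinity for \(k>i\). Therefore,
\(\kernel_{\bs g}({\bs x}_i,{\bs x}_{i'})\to g_i\). Since \(F(0)=0\) and there
are finitely many \({\bs g}\), the first claim holds for large \(R\).

For \(\operatorname{Re}w>0\), we have
\(|F(w)|\le\int_0^\infty|we^{-tw}|\,\mathrm dt=|w|/\operatorname{Re}w\). Let
\({\bs z}\in\R^d\setminus\{\bs0\}\) and \(\bs\zeta\in\mathbb C^d\) with
\(\|\bs\zeta\|_\infty\le\|{\bs z}\|_2/(8\sqrt d)\). Then,
\(w=\sum_l(z_l+\zeta_l)^2\) differs from \(\|{\bs z}\|_2^2\) by at most
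\(\|{\bs z}\|_2^2/3\), so that \(|F(w)|\le2\). Cauchy's estimate on this
polydisc proves \eqref{eq:analytic}.
\end{proof}

The nonzero singular values of \({\bs T}\) are those of the summation matrix of
order \(N-1\), namely \(s_i=\big(2\sin\frac{(2i-1)\pi}{4N-2}\big)^{-1}\). Thus,
\begin{equation}\label{eq:singular}
\frac{N}{\pi i}\le s_i\le\frac Ni,\qquad1\le i\le N-1.
\end{equation}
The logarithm in our lower bound comes from the sum of these values. It is the
same logarithm as in the norm of the triangular projection, compare \cite{KP}.

\subsection{Lower bound}
We fix an orthogonal matrix \({\bs U}=[u_1,\ldots,u_N]\), choose \({\bs g}\)
uniformly at random and set
\[
{\bs A}:={\bs U}^\intercal{\bs D}_{\bs g}{\bs T}{\bs U},\qquad
{\bs B}:={\bs A}+{\bs A}^\intercal={\bs U}^\intercal{\bs G}_{\bs g}{\bs U}.
\]
Every entry \(Z\) of \({\bs A}\) or \({\bs B}\) is a linear combination of
independent signs, so that \(\E Z^4\le3(\E Z^2)^2\). With \(w_b:={\bs T}u_b\)
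and \(\lambda_b:=\|w_b\|_2\), we have \(A_{ab}=\sum_kg_ku_a(k)w_b(k)\).
Moreover, \(w_b(N)=0\) implies
\[
w_b(i)^2=\sum_{k=i}^{N-1}u_b(k+1)\big(w_b(k)+w_b(k+1)\big)\le2\lambda_b.
\]
Since \(\sum_au_a(k)^2=1\) and \(\sum_bw_b(k)^2=N-k\), the variances
\(\alpha_{ab}:=\E A_{ab}^2=\sum_ku_a(k)^2w_b(k)^2\) satisfy
\begin{equation}\label{eq:variances}
\alpha_{ab}\le2\lambda_b,\qquad\sum_a\alpha_{ab}=\lambda_b^2,\qquad
\sum_b\alpha_{ab}\le N.
\end{equation}
The next lemma says that, for any \({\bs U}\), the weight of \({\bs B}\) is
spread over many entries.

\begin{lemma}\label{lem:spread}
Let \(N^{-1/3}\le\gamma<1\) and \(t:=\gamma N\). Then,
\[
\E\sum_{a,b}\min\{B_{ab}^2,t\}\ge
\frac{\gamma N^2}{24}\bigg(\frac{\ln(1/\gamma)}{16\pi}-1\bigg).
\]
\end{lemma}

\begin{proof}
Let \(v_{ab}:=\E B_{ab}^2\). By the Paley--Zygmund inequality,
\(B_{ab}^2\ge v_{ab}/2\) holds with probability at least \(1/12\). Hence, the
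left-hand side is at least \(\Theta/24\), where
\(\Theta:=\sum_{a,b}\min\{v_{ab},t\}\). We note that
\[
\tfrac12\alpha_{ab}-\alpha_{ba}\le v_{ab}\le2\alpha_{ab}+2\alpha_{ba}
\le8\max\{\lambda_a,\lambda_b\}.
\]
Let \(I:=\{b:\lambda_b>t\}\), \(\Lambda_1:=\sum_{b\in I}\lambda_b\) and
\(\Lambda_2:=\sum_{b\notin I}\lambda_b^2\). From \(\sum_b\lambda_b^2\le N^2/2\)
and \(\gamma^3N\ge1\), we infer \(|I|N\le\gamma N^2/2\).

For \(a\notin I\) and \(b\in I\), we have
\(\min\{v_{ab},t\}\ge tv_{ab}/(8\lambda_b)\). Using \eqref{eq:variances} and
\(t/\lambda_b\le1\), we obtain
\[
\sum_{a\notin I,\,b\in I}\min\{v_{ab},t\}
\ge\sum_{b\in I}\frac t{8\lambda_b}
\bigg(\frac{\lambda_b^2}2-\frac12\sum_{a\in I}\alpha_{ab}-N\bigg)
\ge\frac{t\Lambda_1}{16}-\frac3{16}|I|N.
\]
For \(a,b\notin I\), we have \(\min\{v_{ab},t\}\ge v_{ab}/8\). Here, the mixed
terms add up to a sum of squares,
\[
\sum_{a,b\notin I}v_{ab}=2\sum_{a,b\notin I}\alpha_{ab}
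+2\sum_k\bigg(\sum_{a\notin I}u_a(k)w_a(k)\bigg)^2\ge2\Lambda_2-2|I|N.
\]
Altogether, \(\Theta\ge(t\Lambda_1+\Lambda_2)/16-\gamma N^2/2\).

Finally, we split \({\bs T}{\bs U}=[w_1,\ldots,w_N]\) into the columns in \(I\)
and the others. The first part has nuclear norm at most \(\Lambda_1\), and the
second one has Frobenius norm \(\sqrt{\Lambda_2}\). The sum of the
\(r:=\lfloor1/\gamma\rfloor\le N-1\) largest singular values is a norm.
Therefore, \eqref{eq:singular} yields
\[
\frac N\pi\ln(1/\gamma)\le\sum_{i\le r}s_i\le\Lambda_1+\sqrt{r\Lambda_2}
\le\Lambda_1+\frac{\Lambda_2}t+\frac N4.
\]
Inserting this into the bound for \(\Theta\) proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants \(c,\delta_0>0\) such that the set \(X\) from
Lemma~\ref{lem:kernels} has the following property. For every orthogonal matrix
\({\bs U}\) and every \(\delta\) with \(N^{-1}\le\delta\le\delta_0\), there is
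a radial kernel satisfying \eqref{eq:analytic} such that, for all
\({\bs S}\in\R^{N\times N}\),
\[
\|{\bs U}^\intercal{\bs K}{\bs U}-{\bs S}\|_2\le\delta N
\qquad\text{implies}\qquad\nnz({\bs S})\ge cN\log(1/\delta).
\]
The same then holds for the Frobenius norm.
\end{theorem}

\begin{proof}
Suppose that each kernel \(\kernel_{\bs g}\) admits such a matrix \({\bs S}\)
with at most \(n\) nonzero entries. With \(\gamma:=\delta^{1/3}\),
Lemma~\ref{lem:kernels} gives \(\|{\bs B}-{\bs S}\|_2\le2\gamma^3N\). Let \(Y\)
be the set of indices whose row or column in \({\bs S}\) has more than
\(\gamma^{-2}\) nonzero entries, so that \(|Y|\le2\gamma^2n\). Let \({\bs E}\)
arise from \({\bs B}\) by setting the entries in \(Y\times Y\) and in the
support of \({\bs S}\) to zero. With \(t=\gamma N\), we have
\begin{equation}\label{eq:split}
\sum_{a,b}\min\{B_{ab}^2,t\}\le tn+\sum_{a,b\in Y}B_{ab}^2+\|{\bs E}\|_F^2.
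\end{equation}

To bound the second term, we set \(Z_a:=\sum_bA_{ab}^2\). The fourth moment
bound and \eqref{eq:variances} give \(\E Z_a^2\le3N^2\). The set \(Y\) depends
on \({\bs g}\), but the Cauchy--Schwarz inequality only involves its size:
\[
\E\sum_{a,b\in Y}B_{ab}^2\le4\,\E\sum_{a\in Y}Z_a
\le4\sqrt{2\gamma^2n}\,\sqrt{3N^3}\le5\gamma N^2(1+n/N).
\]

We turn to the third term. If \({\bs M}'\) retains at most \(\gamma^{-2}\)
entries in each row of a matrix \({\bs M}\) and is zero elsewhere, then
\[
\|{\bs M}'z\|_2^2\le\gamma^{-2}\sum_{a,b}M_{ab}^2z_b^2
\le\gamma^{-2}\|{\bs M}\|_2^2\|z\|_2^2.
\]
By transposition, the same norm bound holds for columns. The matrix
\({\bs E}\) is obtained from \({\bs B}-{\bs S}\) by removing the block
\(Y\times Y\), the support of \({\bs S}\) in the rows outside \(Y\), and the
rest of this support, which lies in the columns outside \(Y\). Thus,
\[
\|{\bs E}\|_2\le(2+2/\gamma)\|{\bs B}-{\bs S}\|_2\le8\gamma^2N.
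\]
The matrix \({\bs A}\) has the singular values \eqref{eq:singular}. Truncating
its singular value decomposition after \(\lceil1/\gamma\rceil\) terms, we can
write \({\bs B}\) as the sum of a matrix with nuclear norm at most
\(4N/\gamma\) and a matrix with Frobenius norm at most \(2\sqrt\gamma N\).
Consequently,
\[
\|{\bs E}\|_F^2=\tr({\bs E}^\intercal{\bs B})
\le32\gamma N^2+2\sqrt\gamma N\|{\bs E}\|_F,
\]
which implies \(\|{\bs E}\|_F^2\le68\gamma N^2\).

Taking expectations in \eqref{eq:split} and comparing with
Lemma~\ref{lem:spread}, we arrive at
\[
\frac{6n}N+73\ge\frac1{24}\bigg(\frac{\ln(1/\delta)}{48\pi}-1\bigg).
\]
For sufficiently small \(\delta_0\), this is the assertion.
\end{proof}

\begin{remark}
The estimate \eqref{eq:analytic} is the asymptotic smoothness condition of
\cite{HM}. It implies Definition~\ref{def:smooth} with a constant that depends
only on \(d\) and \(q\). Hence, for small \(\delta\), the number of entries in
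Theorem~\ref{thm:main} is optimal up to a constant factor. Neither another tree
nor a growing number of vanishing moments can reduce its order.
\end{remark}

\section{Positive definite kernels}\label{sec:pd}
\subsection{General kernels}
The kernels \(\kernel_{\bs g}\) are indefinite. In the positive definite case,
the fine levels can be dropped altogether.

\begin{theorem}\label{thm:pd}
Let \(q\ge2d\) and \(N^{-1/2}\le\delta\le1/2\). For every set \(X\), there is a
set of \(\Ocal(\delta^{-2}\log^{3/2}(1/\delta))\) matrix positions with the
following property. If \(\kernel\) is asymptotically smooth and \({\bs K}\) is
positive semidefinite, then discarding all other entries of \({\bs K}^\Sigma\)
causes an error of at most \(c_\kernel\delta N\) in the Frobenius norm.
\end{theorem}

\begin{proof}
Let \(1\le L\le J\), and let \({\bs P}\) be the orthogonal projection onto the
span of the samplets on the levels \(j\ge L\). We first show that
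\begin{equation}\label{eq:tail}
\|{\bs P}{\bs K}{\bs P}\|_2\lesssim c_\kernel M_L\sqrt L.
\end{equation}
With \(H:=2^L\), we call two distinct clusters in \(\Tcal_L\) adjacent if
\(\sep(\nu,\nu')<2\) or \(\sep(\nu,\nu')<H\le\rat(\nu,\nu')\). By
Lemma~\ref{lem:count}\,(i), each cluster is adjacent to \(\Ocal(1)\) clusters
of at least its diameter. Greedy coloring in the order of decreasing diameters
therefore splits \(\Tcal_L\) into \(\chi=\Ocal(1)\) classes without adjacent
clusters. For \(u\) in the range of \({\bs P}\), let \(u^1,\ldots,u^\chi\) be
its restrictions to these classes. Since \({\bs K}\) is positive semidefinite,
\[
u^\intercal{\bs K}u\le\chi\sum_{l=1}^\chi(u^l)^\intercal{\bs K}u^l.
\]
We fix \(v=u^l\) and expand
\(v^\intercal{\bs K}v=\sum_{\nu,\nu'}v_\nu^\intercal{\bs K}v_{\nu'}\), where
all \(v_\nu\) have vanishing moments. The terms with \(\nu=\nu'\) add up to at
most \(2c_\kernel M_L\|v\|_2^2\). By \eqref{eq:decay}, those with
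\(\sep(\nu,\nu')\ge H\) add up to at most a multiple of
\(c_\kernel H^{-p}\|v\|_1^2\le c_\kernel M_L\|v\|_2^2\). All other pairs in the
class satisfy \(\sep(\nu,\nu')\ge2\) and \(\rat(\nu,\nu')<H\), so
Lemma~\ref{lem:schur} applies to them. This proves \eqref{eq:tail}.

Using semidefiniteness once more, we find
\[
\|{\bs K}{\bs P}\|_F^2\le\|{\bs K}^{1/2}\|_F^2\|{\bs K}^{1/2}{\bs P}\|_2^2
=\tr({\bs K})\,\|{\bs P}{\bs K}{\bs P}\|_2\lesssim c_\kernel^2N^22^{-L}\sqrt L.
\]
Discarding all entries outside \({\bs K}^L\) costs at most
\(2\|{\bs K}{\bs P}\|_F\). We then compress \({\bs K}^L\) according to
\eqref{eq:high}. Since this matrix has \(\Ocal(2^L)\) rows, the additional
Frobenius error is \(\Ocal(c_\kernel2^{L/2}M_L)\). In total, \(\Ocal(L2^L)\)
entries remain, and the error is at most \(Cc_\kernel N2^{-L/2}L^{1/4}\) for
some \(C=C(d,q)\).

Now let \(L\ge1\) be the smallest integer with \(C2^{-L/2}L^{1/4}\le\delta\).
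Then, \(L\lesssim\log(1/\delta)\) and \(2^L\lesssim\delta^{-2}\sqrt L\), which
proves the claim if \(L\le J\). Otherwise, \(N\lesssim2^L\), and the claim
follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Mat\'ern kernels}
Smoothness across the diagonal improves the rate and removes the logarithm. We
consider mixtures of Gaussians
\begin{equation}\label{eq:mixture}
\kernel({\bs x},{\bs y})=\int_0^\infty e^{-\|{\bs x}-{\bs y}\|_2^2/t^2}
\,\mathrm d\omega(t),\qquad\omega((0,t])\le c_\omega t^s\quad\text{for all }t>0,
\end{equation}
where \(\omega\) is a probability measure on \((0,\infty)\) and \(s>0\). The
Mat\'ern kernel with smoothness \(s/2\) and length scale \(\ell\) is of this
form, since its value at distance \(r\) equals
\[
\frac1{\Gamma(s/2)}\int_0^\infty e^{-sr^2/(4\ell^2z)}z^{s/2-1}e^{-z}\,\mathrm dz.
\]
For instance, the exponential kernel has \(s=1\). The following proof uses the
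usual \(\ell^\tau\)-technique of nonlinear approximation, see \cite{DeV}.
Approximation rates that are uniform in the underlying measure go back to
Birman and Solomjak \cite{BS}.

\begin{theorem}\label{thm:matern}
Let \(X\subset Q_0=[0,1)^d\) be arbitrary, let \(\kernel\) satisfy
\eqref{eq:mixture}, and let \(q+1>d+s\). For \(n\ge1\), let
\({\bs K}^\Sigma_n\) retain the \(n\) entries of \({\bs K}^\Sigma\) of largest
modulus. Then,
\[
\|{\bs K}^\Sigma-{\bs K}^\Sigma_n\|_F\lesssim Nn^{-1/2-s/d}
\]
with a constant that depends only on \(d\), \(q\), \(s\) and \(c_\omega\).
\end{theorem}

\begin{proof}
We write \(\kernel=\sum_{k\ge0}\kernel_k\), where \(\kernel_0\) is the integral
over \(t>1/2\) and \(\kernel_k\), \(k\ge1\), is the integral over
\(2^{-k-1}<t\le2^{-k}\). On \(Q_0\times Q_0\), we have
\begin{equation}\label{eq:scale}
|\partial_{\bs x}^{\bs\alpha}\partial_{\bs y}^{\bs\beta}\kernel_k({\bs x},{\bs y})|
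\lesssim2^{k(|\bs\alpha|+|\bs\beta|-s)}e^{-2^k\|{\bs x}-{\bs y}\|_2},
\qquad|\bs\alpha|,|\bs\beta|\le p.
\end{equation}
Let \({\bs A}_k\) be the kernel matrix of \(\kernel_k\) in the samplet basis,
and let \(|\cdot|_\tau\) denote the \(\ell^\tau\)-quasi-norm of the entries of
a matrix. We claim that, with a constant which also depends on \(\tau\),
\begin{equation}\label{eq:ltau}
|{\bs A}_k|_\tau^\tau\lesssim N^\tau2^{k(d-\tau(d+s))},\qquad d/p<\tau<1.
\end{equation}

We fix \(k\), let \(Q\) run through the dyadic cubes of edge length \(2^{-k}\)
which meet \(X\), and set \(N_Q:=|X\cap Q|\). For a samplet \(\sigma\) of
\(\nu\), we define
\[
e_Q(\sigma):=\min\{1,2^kh_\nu\}^p\sum_{{\bs x}\in X\cap Q}|\sigma({\bs x})|.
\]
For the scaling functions, which we count to level zero, we omit the first
factor. We apply \eqref{eq:taylor} in each variable that belongs to a samplet
with \(2^kh_\nu<1\). On the convex hull of such a cluster, the exponential in
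\eqref{eq:scale} varies by a bounded factor. Therefore,
\[
|({\bs A}_k)_{\sigma,\sigma'}|\lesssim2^{-ks}\sum_{Q,Q'}
e^{-2^k\dist(Q,Q')}e_Q(\sigma)e_{Q'}(\sigma').
\]
Let \(b_Q:=\sum_\sigma e_Q(\sigma)^\tau\). Subadditivity of \(z\mapsto z^\tau\)
and \(2b_Qb_{Q'}\le b_Q^2+b_{Q'}^2\) give
\(|{\bs A}_k|_\tau^\tau\lesssim2^{-ks\tau}\sum_Qb_Q^2\).

By Lemma~\ref{lem:packing}, on each level and for each \(i\ge0\), the cube
\(Q\) meets \(\Ocal(2^{id})\) clusters with \(h_\nu\ge2^{-k-i}\). As
\(\|\sigma\|_1\le\sqrt{2M_j}\) on level \(j\), this level contributes at most a
multiple of \(M_j^{\tau/2}\sum_i2^{i(d-p\tau)}\lesssim M_j^{\tau/2}\) to
\(b_Q\). The levels with \(M_j<N_Q\) hence contribute
\(\Ocal(N_Q^{\tau/2})\). If \(M_j\ge N_Q\), the interval \(X\cap Q\) meets at
most two clusters on level \(j\). In this case,
\[
w_{j,Q}:=\sum_{\sigma\text{ on level }j}\ \sum_{{\bs x}\in X\cap Q}
\sigma({\bs x})^2\lesssim1,
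\]
and the level contributes \(\Ocal((N_Qw_{j,Q})^{\tau/2})\). Let
\(\epsilon:=\min\{\tau,1-\tau\}/2\). The Cauchy--Schwarz inequality with the
weights \((M_j/N_Q)^\epsilon\) yields
\[
b_Q^2\lesssim N_Q^\tau+\sum_{j:\,M_j\ge N_Q}M_j^\epsilon N_Q^{\tau-\epsilon}w_{j,Q}^\tau.
\]
There are at most \(2^{kd}\) cubes, and we have \(\sum_QN_Q=N\) and
\(\sum_Qw_{j,Q}\lesssim2^j\). For \(\theta\in\{0,2\epsilon\}\), we use
\(w_{j,Q}^\tau\lesssim w_{j,Q}^\theta\) and H\"older's inequality to obtain
\begin{align*}
\sum_{Q:\,N_Q\le M_j}M_j^\epsilon N_Q^{\tau-\epsilon}w_{j,Q}^\tau
&\lesssim M_j^\epsilon N^{\tau-\epsilon}2^{j\theta}2^{kd(1-\tau+\epsilon-\theta)}\\
&=N^\tau2^{kd(1-\tau)}2^{(j-kd)(\theta-\epsilon)}.
\end{align*}
We take \(\theta=2\epsilon\) for \(j\le kd\) and \(\theta=0\) otherwise, so
that the last factor is summable over \(j\). Together with
\(\sum_QN_Q^\tau\le N^\tau2^{kd(1-\tau)}\), this proves \eqref{eq:ltau}.

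Now we fix \(d/p<\tau_0<d/(d+s)<\tau_1<1\) and choose \(k_0\) with
\(2^{k_0d}\le n<2^{(k_0+1)d}\). Summing \eqref{eq:ltau} gives
\[
\bigg|\sum_{k\le k_0}{\bs A}_k\bigg|_{\tau_0}\lesssim Nn^{1/\tau_0-1-s/d},\qquad
\bigg|\sum_{k>k_0}{\bs A}_k\bigg|_{\tau_1}\lesssim Nn^{1/\tau_1-1-s/d}.
\]
By Stechkin's inequality, the \(n\) largest entries of a matrix \({\bs M}\)
approximate it in the Frobenius norm up to \(n^{1/2-1/\tau}|{\bs M}|_\tau\).
Applied to both sums, this yields an approximation of \({\bs K}^\Sigma\) with
at most \(2n\) entries and the error \(\Ocal(Nn^{-1/2-s/d})\). Keeping the
largest entries is optimal in the Frobenius norm, so the assertion follows upon
replacing \(n\) by \(\lfloor n/2\rfloor\). The case \(n=1\) is trivial.
\end{proof}

\begin{remark}
The powers in Theorems~\ref{thm:pd} and~\ref{thm:matern} cannot be improved,
even by an orthonormal basis adapted to the kernel. For \(n\le N/2\), take
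\(2n\) sites in \(Q_0\) with mutual distances \(\gtrsim n^{-1/d}\), and let
\(\lambda>0\) be the smallest eigenvalue of their kernel matrix. Distribute the
points of \(X\) evenly among small neighborhoods of the sites. By continuity,
\({\bs K}\) has \(2n\) eigenvalues \(\gtrsim\lambda N/n\). A matrix with \(n\)
nonzero entries has rank at most \(n\), so its Frobenius error is
\(\gtrsim\lambda Nn^{-1/2}\). For the Mat\'ern kernel, the smallest eigenvalue
on sites with mutual distances at least \(h\), where \(h\le1\), is bounded from
below by a multiple of \(h^s\) that depends only on \(d\), \(s\) and \(\ell\),
see \cite[Theorem 12.3]{Wen}. This matches Theorem~\ref{thm:matern}. For a
sufficiently narrow Gaussian, we have \(\lambda\ge1/2\), while \(c_\kernel\)
does not depend on the width. This matches Theorem~\ref{thm:pd} up to the
logarithm.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
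The samplet compression of kernel matrices does not depend on quasi-uniformity.
On the Morton tree, a fixed number of vanishing moments and
\(\Ocal(N\log(1/\delta))\) entries give the error \(\delta N\) for every point
set, down to a bounded absolute error in the spectral norm. No orthonormal
basis that is independent of the kernel attains a smaller order. For positive
definite kernels, the number of entries needed for a given \(\delta\) is
bounded independently of \(N\).

Several questions remain open. We do not know the smallest \(q\) for which
Theorem~\ref{thm:main} holds in the full range of \(\delta\), nor whether the
logarithm in Theorem~\ref{thm:pd} is necessary. For applications, the next
steps are a fast assembly of the new patterns and an analysis of the fill-in in
their Cholesky factorization.

\end{document}
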